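\documentclass[orivec]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\wand}{\mathrel{-\!\!*}}
\newcommand{\LS}{\ensuremath{LS_{FOASL}}}
\newcommand{\SLs}{\ensuremath{\mathrm{SL}(*)}}
\newcommand{\Mfin}{\mathcal{M}_{\mathrm{fin}}}
\newcommand{\Dfin}{\mathbf{D}_{\mathrm{fin}}}
\newcommand{\Addr}{\mathit{Addr}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}

\begin{document}

\title{Every Sound Finite Theory of Points-to with One-cell Wands Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
H\'ou and Tiu approximate Reynolds's heap semantics by adding finite
theories of the points-to predicate to a complete calculus for
first-order abstract separation logic. We prove a limit of this approach
on a fragment whose concrete semantics is decidable: sentences with one
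record field and no magic wand. Take any finite set of axioms about
one-field points-to and equality that are valid for Reynolds's heaps and
use the wand only with a single cell on its left. Add any set of sound
geometric rules, finite or not. Then provability in the fragment is
undecidable. So no such system is complete for the fragment, and none has
a terminating proof search that finds all its theorems there. The
counter-models contain an infinite list that looks finite to the given
axioms, while linear recurrences along it encode an arbitrary finite
graph. The construction also shows that every finitely axiomatised
subtheory of S1S or WS1S, read as a two-sorted first-order theory, is
undecidable. This is an analogue of Ziegler's theorem for fields.
\end{abstract}

\section{Introduction}

Separation logic (SL) describes memory with a points-to predicate
$\mapsto$, a separating conjunction $*$ and a magic wand
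$\wand$~\cite{reynolds}. Its intended model consists of finite heaps, and
validity in that model is not recursively enumerable~\cite{cyo}.
Completeness results therefore use larger classes of
models~\cite{ht,bhg,bh,ems}. H\'ou and Tiu~\cite{ht} give a complete
labelled calculus \LS{} for first-order abstract separation logic
(FOASL), and then move back towards Reynolds's model by adding finite
theories of $\mapsto$. These theories replace most of the points-to rules
of an earlier calculus~\cite{hgt}. As they observe, it is not clear in
general which principles such a system ought to contain.

How good can such an approximation become? With two record fields, or
with one field and the wand, completeness is ruled out by
computability~\cite{cyo,bdl}. There is no such obstacle for the fragment
\SLs{} of sentences with one field and no wand, which Brochenin, Demri
and Lozes~\cite{bdl} proved decidable. One might hope that a few more
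axioms or rules make the calculus complete for \SLs, or at least make
provability in \SLs{} decidable. Earlier results do not settle this.
Quantifier-free SL does have a complete axiomatisation~\cite{dlm}. The
undecidability theorems for propositional abstract
logics~\cite{lg,bk,knudstorp,gjkr} rely on variables that range over sets
of heaps, and \SLs{} has none.

In this paper we show that both hopes fail for a wide class of
extensions. Call an axiom \emph{tame} if every wand in it has a points-to
atom on its left. Quantifiers, $*$ and the modalities may be nested
freely. The axioms for Reynolds's semantics in~\cite{ht} are tame, and
the points-to rules of~\cite{hgt} are geometric. We prove that, for every
finite set of valid tame axioms in the language of one-field points-to
and equality, and for every set of sound geometric rules, the provable
\SLs{} sentences form an undecidable set (Theorem~\ref{thm:main}). Axioms
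with unrestricted wands or with additional predicates are not covered.

Incompleteness alone would be less surprising. Complete axiomatisations
of monadic theories use a comprehension schema~\cite{siefkes,gtc,linkhorn},
and it is a familiar idea that finitely many axioms miss counting modulo
a large prime. But that idea does not give undecidability. It applies to
the theory of $(\mathbb{Z},+,<)$, which has a decidable finitely
axiomatised subtheory, namely ordered abelian groups~\cite{gurevich}. The
closest results that we know concern fields. Ziegler~\cite{ziegler} proved
that every finitely axiomatised subtheory of the theory of $\mathbb{C}$,
$\mathbb{R}$ or $\mathbb{Q}_p$ is undecidable. Tyrrell~\cite{tyrrell}
proved the same for pseudo-algebraically closed fields, by applying the
coding of graphs in Galois groups due to Cherlin, van den Dries and
Macintyre~\cite{cdm} and to Ershov, with primes too large for the given
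axioms to notice.

We borrow that strategy. In place of a Galois group we use the
obstructions to solving recurrences along an infinite list generated by a
substitution. The way in which the substitution acts on finite semigroups
is inspired by work of Almeida and Costa~\cite{ac}. One substitution has
to do two things: it must collapse every small semigroup, so that the
axioms hold, and it must act in a prescribed way on a large affine group,
so that a graph is encoded.

Section~\ref{sec:approx} fixes the setting. Section~\ref{sec:henkin}
embeds monadic logic with Henkin semantics in the wand-free part of FOASL.
Section~\ref{sec:word} encodes graphs in infinite words.
Section~\ref{sec:cmc} turns these words into models of the given axioms
and proves the main theorem. Section~\ref{sec:s1s} derives the analogue of
Ziegler's theorem for the monadic theories of one successor. The longer
proofs are given in full in the appendices.

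\section{Approximations of Reynolds's Semantics}
\label{sec:approx}

Terms $s,t$ are variables or come from a finite set of constants, such as
$\mathit{nil}$. Formulae are given by
\[
F ::= \top^* \mid \bot \mid s\mapsto t \mid s\leadsto t \mid s=t \mid
F\to F \mid F*F \mid F\wand F \mid \Diamond F \mid \exists x.F .
\]
A \emph{separation algebra} $(H,\circ,\epsilon)$ is a cancellative partial
commutative monoid with indivisible unit, disjointness and
cross-split~\cite{ht}. Cross-split says that if
$h_1\circ h_2=h_3\circ h_4$, then there are $h_{ij}$ with
$h_i=h_{i3}\circ h_{i4}$ for $i=1,2$ and $h_j=h_{1j}\circ h_{2j}$ for
$j=3,4$. We write $g\le h$ if $h=g\circ g'$ for some $g'$.

A \emph{model} has a domain $D$ with values for the constants, a
separation algebra, a function $\mathfrak f:D^2\to H$, and a binary
relation interpreting $\mapsto$ at each heap.\footnote{That $\mapsto$
depends on the heap is required by the theories in Section~5
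of~\cite{ht}, and it is how predicates are interpreted in the
counter-model of Appendix~B there.} The formula $\top^*$ holds only at
$\epsilon$, and $a\leadsto b$ holds only at $\mathfrak f(a,b)$. The
formula $\Diamond F$ holds if $F$ holds at some heap. The other
connectives have their usual meaning. A sentence is \emph{valid} in a
model if it holds at every heap. By Theorems~1 and~2 of~\cite{ht}, a
sentence is provable in \LS{} iff it is valid in all models.

\emph{Reynolds's model} $\Mfin$ has a countable domain $D$ and an infinite
set $\Addr\subseteq D$ of addresses. Its heaps are the finite partial maps
from $\Addr$ to $D$, viewed as sets of pairs. Composition is union, and is
defined when the domains are disjoint. The atom $a\mapsto b$ holds at $h$
iff $h=\{(a,b)\}$. We put $\mathfrak f(a,b)=\{(a,b)\}$ if $a\in\Addr$, and
$\mathfrak f(a,b)=\emptyset$ otherwise. We fix any choice of $D$, $\Addr$
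and the constants.

\begin{definition}[Tame formula]
A formula is \emph{tame} if every wand in it occurs in the form
$(s\mapsto t)\wand F$.
\end{definition}

Formulae 1--6 of~\cite{ht} are tame and valid in $\Mfin$. So is Formula~7
when $\Addr=D$, and so is the one-field case of Formula~10 when
$\mathit{nil}\notin\Addr$.

\begin{definition}[Geometric rule]
A \emph{geometric rule} is the labelled sequent rule obtained, as
in~\cite{negri}, from an implication
\[
\forall\bar h,\bar x.\ \Bigl(Q_0\to\bigvee_{1\le i\le m}
\exists\bar g,\bar y.\,Q_i\Bigr).
\]
Here each $Q_i$ is a finite conjunction of atoms $h_1\circ h_2=h_3$,
$\;h:s\mapsto t$, $\;h:s\leadsto t$ and $s=t$, whose labels are variables
or $\epsilon$. The rule has one premise for each disjunct, with
$\bar g,\bar y$ fresh. It is \emph{sound} if the implication holds in
$\Mfin$.
\end{definition}

Examples are the rules ${\mapsto}L_1,\dots,{\mapsto}L_5$, $HE$ and $HC$
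of~\cite{hgt}, with substitutions written as equations. The last of these
is the rule for which~\cite{ht} found no corresponding axiom.

For a finite set $T$ of sentences and a set $\mathcal R$ of geometric
rules, we write $T\vdash_{\mathcal R}F$ if $\bigwedge T\to F$ is provable
in \LS{} extended with $\mathcal R$. Every rule preserves falsifiability
upwards in any model that satisfies the implications of $\mathcal R$. So
if $T\vdash_{\mathcal R}F$ and $T$ is valid in such a model, then so is $F$.

Let \SLs{} be the set of sentences without $\wand$, $\Diamond$, $\leadsto$
and constants. Validity of \SLs{} sentences in $\Mfin$ is
decidable~\cite{bdl}. The choice of $\Addr$ does not matter for this,
since the truth of such a sentence depends only on the graph of the heap
up to isomorphism.

We use Trakhtenbrot's theorem in the following form~\cite{lavrov,bgg}.
Among first-order sentences about one binary relation, the valid ones and
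those with a finite counter-model are effectively inseparable. Thus a set
that contains the former and avoids the latter is undecidable, and it is
$\Sigma^0_1$-complete if it is recursively enumerable.

\section{Henkin Structures in FOASL}
\label{sec:henkin}

A \emph{Henkin structure} is a relational structure, possibly empty, with a
family of subsets of its universe. In a \emph{monadic} formula the set
variables range over this family. We translate monadic sentences about one
binary relation $E$, with set variables among $X_1,\dots,X_n$, into \SLs.
As in~\cite{bdl}, information is stored in the number of predecessors of a
value.

Write $x\hookrightarrow y$ for $(x\mapsto y)*\top$. For a heap $h$ in any
model, let $[h]$ be the directed graph
$\{(a,b)\mid h\Vdash a\hookrightarrow b\}$. For $1\le i\le n+1$, a value
has \emph{kind} $i$ if its in-degree is $2i-1$. Values of kind $n+1$ are
\emph{positions}. The following are first-order in $\hookrightarrow$:
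\begin{itemize}
\item $K_i(x)$: the value $x$ has kind $i$;
\item $\mathit{Only}_i$: every value has in-degree $0$ or has kind $i$;
\item $\mathit{Odd}$: every value has in-degree $0$ or has some kind.
\end{itemize}
The translation $\psi^\dagger$ commutes with the Boolean connectives,
leaves equations unchanged, and has the clauses
\begin{align*}
E(x,y)^\dagger &= x\hookrightarrow y, &
(x\in X_i)^\dagger &= \exists v.\,(v\hookrightarrow x\land K_i(v)),\\
(\exists x.\psi)^\dagger &= \exists x.\,(K_{n+1}(x)\land\psi^\dagger), &
(\exists X_i.\psi)^\dagger &= \mathit{Only}_i*(\mathit{Odd}\land\psi^\dagger).
\end{align*}
Thus a value for $X_i$ is chosen by removing all edges into some values of
kind $i$. Let $\mathit{Cell}$ be the sentence
\[
\forall x,y.\ \lnot\bigl(\top*((x\mapsto y)\land(\lnot\top^**\lnot\top^*))\bigr)
\land\lnot\bigl(\top*(x\mapsto y)*(x\mapsto y)\bigr).
\]
A set $Z$ of values of kind $i$ in $[h]$ is \emph{removable} if, for some
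$g\le h$, the graph $[g]$ consists of exactly the edges of $[h]$ that end
in $Z$. It \emph{represents} the set of positions that have a predecessor
of kind $i$ outside $Z$. Let $\mathcal F_i(h)$ be the family of sets
represented in this way. The next lemma is proved in
Appendix~\ref{app:henkin}.

\begin{lemma}
\label{lem:henkin}
Let $h\Vdash\mathit{Cell}\land\mathit{Odd}$ in any model, and let $\psi$
be a monadic sentence in which no $X_i$ is quantified twice. Then
$h\Vdash\psi^\dagger$ iff $\psi$ holds in the subgraph of $[h]$ induced on
the positions, when each $X_i$ ranges over $\mathcal F_i(h)$.
\end{lemma}

In particular the sentence
\[
\mathit{Same}=\bigwedge_{i\ne j}\bigl(\forall X_i\exists X_j\forall x.\,
(x\in X_i\leftrightarrow x\in X_j)\bigr)^\dagger
\]
says that the $n$ families coincide. Given a monadic sentence $\theta$,
rename its set variables so that none is quantified twice, and define the
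\SLs{} sentence
\[
\Phi_\theta=(\mathit{Cell}\land\mathit{Odd}\land\mathit{Same})\to\theta^\dagger .
\]

\begin{corollary}
\label{cor:valid}
If $\theta$ holds in all Henkin structures, then $\Phi_\theta$ is valid in
all models.
\end{corollary}

\section{Words that Encode Graphs}
\label{sec:word}

Fix $N\ge2$, a prime $p>\max(N,5)$, and a prime $q\equiv1\pmod p$. Let
$\mu$ be the subgroup of order $p$ of $\Fq^\times$. Let $A$ be a finite
alphabet with at least two letters. A \emph{character} is an element
$\chi$ of the group $\mu^A$, extended multiplicatively to words. A pair
$(\chi,\delta)\in\mu^A\times\Fq^A$ makes words act on $\Fq$ from left to
right, by
\[
t\cdot a=\chi(a)\,t+\delta(a).
\]
We first construct a substitution that is tailored to an arbitrary set of
characters. The proofs of Lemmas~\ref{lem:subst} and~\ref{lem:rec} are in
Appendix~\ref{app:word}.

\begin{lemma}
\label{lem:subst}
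For every $S\subseteq\mu^A$ with $1\in S$ there is a morphism
$\varphi:A^+\to A^+$ with the following properties, where $a$ ranges over $A$.
\begin{enumerate}
\item The words $\varphi(a)$ share their first letter and share their last
letter, and each of them contains every two-letter word.
\item For every morphism $\alpha$ from $A^+$ to a semigroup with at most
$N$ elements, $\alpha(\varphi(a))$ is an idempotent that does not depend
on $a$.
\item $\chi(\varphi(a))=\chi(a)$ for every character $\chi$.
\item If $\chi\in S$, then for every $\delta$ the word $\varphi(a)$ acts
as $a$ does.
\item If $\chi\notin S$, then for every $\delta$ the words $\varphi(a)$
have a common fixed point.
\end{enumerate}
\end{lemma}

Iterating $\varphi$ on the common first letter gives a word that is
infinite to the right. Iterating it on the common last letter gives a word
that is infinite to the left. Let $u$ be the former followed by the latter.
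Its set $L$ of positions has order type $\omega+\omega^*$, and every
position $x$ except the last has a successor $x+1$.

Since $u=\varphi^\ell(u)$, the set $L$ is cut into \emph{$\ell$-blocks}.
Each is the image $\varphi^\ell(a)$ of an occurrence of a letter $a$,
which we call its \emph{name}. An $(\ell+1)$-block named $a$ consists of
$\ell$-blocks whose names spell $\varphi(a)$.

\begin{definition}[Regular function]
A \emph{core} is an interval of $L$ with finite complement. A function on
$L$ with finite range is \emph{$\ell$-uniform} on a core $J$ if any two
$\ell$-blocks inside $J$ with the same name carry the same sequence of
values. It is \emph{regular} if it is $\ell$-uniform on $J$ for some
$\ell$ and $J$. The same terms apply to sets, through their characteristic
functions.
\end{definition}

Uniformity persists when $\ell$ grows or $J$ shrinks. For each $\ell$,
every core contains a core that is a union of $\ell$-blocks, and contains
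infinitely many $\ell$-blocks of every name. The regular sets form a
Boolean algebra that includes the finite sets. Let $\bW$ be the Henkin
structure on $L$ with the successor relation and the regular sets.

Let $c:L\to\mu$ be $\ell$-uniform on $J$. Define $\chi_c(a)$ to be the
product of $c$ over an $\ell$-block named $a$ inside $J$. By
Lemma~\ref{lem:subst}(3), this does not depend on $\ell$ or $J$. The map
from $c$ to $\chi_c$ is a homomorphism for pointwise multiplication. It is
onto $\mu^A$, because $c(x)=\chi(u_x)$ gives $\chi_c=\chi$.

\begin{lemma}
\label{lem:rec}
Let $c:L\to\mu$ be regular, and let $x$ range over all positions but the last.
\begin{enumerate}
\item $\chi_c=1$ iff the recurrence $y(x+1)=c(x)y(x)$ has a regular
solution $y:L\to\mu$.
\item $\chi_c\notin S$ iff for every regular $d:L\to\Fq$ the recurrence
$y(x+1)=c(x)y(x)+d(x)$ has a regular solution $y:L\to\Fq$.
\end{enumerate}
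\end{lemma}

\begin{example}
If $c$ is constantly equal to a generator $\zeta$ of $\mu$, then
$\chi_c\ne1$. So $\bW$ cannot count its positions modulo $p$.
\end{example}

Lemma~\ref{lem:rec} says that $\bW$ interprets the group $\mu^A$ together
with the subset $S$. That is enough to encode a graph.

\begin{lemma}
\label{lem:graph}
For fixed $N,p,q$, one can compute from each first-order sentence $\sigma$
about one binary relation a monadic sentence $\theta_\sigma$ such that:
\begin{enumerate}
\item if $\sigma$ is valid, then $\theta_\sigma$ holds in all Henkin structures;
\item if $\sigma$ has a finite counter-model, then $\theta_\sigma$ fails
in $\bW$ for some $A$, $S$ and $\varphi$ as above.
\end{enumerate}
\end{lemma}

\begin{proof}
A function into $\mu$ or $\Fq$ is a tuple of sets that partitions the
universe. By Lemma~\ref{lem:rec} there are monadic formulae, depending only
on $p$ and $q$, that express the following in every $\bW$:
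\begin{align*}
\mathit{Vert}(c)&:\quad c\text{ is a function into }\mu,\ \ \chi_c\ne1,\ \
  \chi_c\in S\ \text{ and }\ \chi_c^2\in S;\\
\mathit{Eq}(c,c')&:\quad \chi_c\chi_{c'}^{-1}=1;\\
\mathit{Edge}(c,c')&:\quad \chi_c\chi_{c'}^2\in S.
\end{align*}
Let $\theta_\sigma$ say: if $\mathit{Vert}$ is non-empty, and
$\mathit{Eq}$ is an equivalence relation on it that is a congruence for
$\mathit{Edge}$, then the quotient satisfies $\sigma$. This gives (1).

Now let $(V,P)$ be a finite counter-model of $\sigma$. Let $A$ be $V$ with
one more letter. For $v\in V$, let $\chi_v$ send $v$ to the generator
$\zeta$ and all other letters to $1$. Put
\[
S=\{1\}\cup\{\chi_v,\ \chi_v^2\mid v\in V\}\cup
\{\chi_v\chi_w^2\mid(v,w)\in P\}.
\]
Every value of a member of $S$ is one of $1,\zeta,\zeta^2,\zeta^3$. The
squares of $\chi_v^2$ and of $\chi_v\chi_w^2$ take the value $\zeta^4$ or
$\zeta^6$. Since $p\ge7$, these squares are not in $S$. So $\mathit{Vert}$
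picks out exactly the characters $\chi_v$. Also $\chi_v\chi_w^2\in S$ iff
$(v,w)\in P$. Hence the quotient is isomorphic to $(V,P)$. \qed
\end{proof}

\section{Counter-model Construction}
\label{sec:cmc}

We now build a model of FOASL around $\bW$. If $N$ is large enough for a
given tame theory, the model satisfies that theory. It also satisfies
every sound geometric rule. Lemmas~\ref{lem:trans}--\ref{lem:finite} are
proved in Appendix~\ref{app:cmc}.

\subsection{Heap systems}

\begin{definition}[Heap system]
A \emph{heap system} consists of a set $H$ of partial maps from $\Addr$ to
$D$ and a family $\mathcal B$ of subsets of $D$ such that:
\begin{enumerate}
\item $\mathcal B$ contains the finite sets and is closed under union and
difference;
\item $H$ contains the finite maps and is closed under the union of two
maps with disjoint domains;
\item if $g,h\in H$ and $X\in\mathcal B$, then $h|_X\in H$ and
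$\dom(g\cap h)\in\mathcal B$.
\end{enumerate}
\end{definition}

With $\circ$, $\mapsto$, $\leadsto$ and the constants read as in $\Mfin$,
a heap system is a model. Cross-split is witnessed by the intersections
$h_i\cap h_j$. Reynolds's model is the heap system of finite maps and
finite sets.

For heaps $\bar h$ and values $\bar a$, let $\bD(\bar h,\bar a)$ be the
Henkin structure with universe $D$, family $\mathcal B$, the binary
relations $\bar h$, the predicate $\Addr$, and a singleton predicate for
each constant and each $a_i$. For $\Mfin$ we write $\Dfin(\bar h,\bar a)$.
We read the free variables of a formula as these singletons.

\begin{lemma}
\label{lem:trans}
\begin{enumerate}
\item Every tame formula $F$ has a monadic translation $F^\natural$ such
that $h\Vdash F(\bar a)$ iff $\bD(h,\bar a)\models F^\natural$. This holds
in every heap system in which each subformula $\Diamond F'$ of $F$ defines
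the same relation on $D$ as it does in $\Mfin$.
\item For every geometric rule there is a first-order formula $\rho$ such
that, in every heap system, the implication holds at $\bar h,\bar a$ iff
$\bD(\bar h,\bar a)\models\rho$.
\end{enumerate}
\end{lemma}

\subsection{Shrinking an infinite list}

We use the composition method~\cite{shelah}, whose game arguments also
apply to Henkin structures~\cite{gtc,linkhorn}. From now on, relations
are unary or binary, and families contain all finite sets. Write
$\mathbf A\approx_j\mathbf A'$ if the two structures agree on first-order
sentences of quantifier depth at most $j$. Let $\equiv_0$ be $\approx_2$.
Let $\mathbf A\equiv_{r+1}\mathbf A'$ if for every set $X$ of $\mathbf A$
there is a set $X'$ of $\mathbf A'$ with
$(\mathbf A,X)\equiv_r(\mathbf A',X')$, and conversely.

We need three standard facts. First, over a finite signature $\equiv_r$
has finitely many classes, called \emph{$r$-types}. Second, every monadic
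sentence is preserved by $\equiv_r$ for all large $r$; for this, treat
elements as singletons. Third, $\equiv_r$ and $\approx_j$ are preserved by
quantifier-free definitions of new relations and by disjoint union. In a
disjoint union the two summands are marked, and a set is the union of one
set from each summand.

A \emph{segment with $m$ colours} is a Henkin structure with a binary
relation $E$, singleton predicates for an entry and an exit, and $m$
further unary predicates. The product of two segments is their disjoint
union with an edge from the first exit to the second entry. It keeps the
first entry and the second exit. By the facts above, the $r$-types of
finite segments with $m$ colours form a finite semigroup.

Given $k$, let $N(k)\ge2$ bound the sizes of these semigroups for all
$m+r\le k+1$. Carry out Section~\ref{sec:word} with $N=N(k)$ and any $A$
and $S$.

Let $C$ be any finite tree, with edges directed towards its root. On
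$U=L\times C$, take a copy of $C$ at each position $x$, and add an edge
from the root at $x$ to the root at $x+1$. The edges form a partial
function $f$ on $U$. A set $X\subseteq U$ is called uniform or regular if
the function that sends $x$ to $\{\gamma\mid(x,\gamma)\in X\}$ is. For a
core or a finite interval $I$, let $\bU_I$ be the segment on $I\times C$
with these edges and the regular sets. Its entry and exit are its first
and last roots.

\begin{lemma}
\label{lem:shrink}
Let $\bar X=X_1,\dots,X_m\subseteq U$ be $\ell$-uniform on a core $J$.
\begin{enumerate}
\item For every $j$ and all large $\ell'$, if a core $J'\subseteq J$ is a
union of $\ell'$-blocks and $B$ is one of them, then
$(\bU_{J'},\bar X)\approx_j(\bU_B,\bar X)$.
\item If $m+r\le k+1$, and $J$ is a union of $(\ell+1)$-blocks and $B$ is
one of them, then $(\bU_J,\bar X)\equiv_r(\bU_B,\bar X)$.
\end{enumerate}
\end{lemma}

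It is essential that $N(k)$ does not depend on $C$, because $C$ will be
chosen after $p$ and $q$.

\subsection{The counter-model}

Identify $U$ with a set of addresses that avoids the constants and leaves
infinitely many addresses unused. Let $\mathcal B$ consist of the sets
$X\subseteq D$ such that $X\cap U$ is regular and $X\setminus U$ is finite.
Let $H$ consist of the partial maps $h$ from $\Addr$ to $D$ such that
\[
h\setminus f\text{ is finite}\qquad\text{and}\qquad
\dom(h\cap f)\text{ is regular}.
\]
This is a heap system, because the regular sets form a Boolean algebra
that includes the finite sets. Call it $\mathcal M$.

\begin{lemma}
\label{lem:finite}
Let $\bar a$ be a tuple of values, of any length.
\begin{enumerate}
\item For every heap $h$ of $\mathcal M$ there is a finite heap $h'$ with
$\bD(h,\bar a)\equiv_k\Dfin(h',\bar a)$.
\item For every $j$ and every tuple $\bar h$ of heaps of $\mathcal M$ there
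are finite heaps $\bar h'$ with
$\bD(\bar h,\bar a)\approx_j\Dfin(\bar h',\bar a)$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:model}
Let $T$ be a finite set of tame sentences valid in $\Mfin$. There is $k$
such that every $\mathcal M$ built with $N=N(k)$ validates $T$ and
satisfies all sound geometric rules.
\end{lemma}

\begin{proof}
Choose $k$ so that $\equiv_k$ preserves $F^\natural$ for every subformula
$F$ of $T$. We show by induction that each subformula $\Diamond F$ of $T$
defines the same relation in $\mathcal M$ as in $\Mfin$. By the induction
hypothesis, Lemma~\ref{lem:trans}(1) applies to $F$.

If $F(\bar a)$ holds at a heap of $\mathcal M$, then it holds at a heap of
$\Mfin$, by Lemma~\ref{lem:finite}(1). Conversely, let $F(\bar a)$ hold at
$h$ in $\Mfin$. Apply Lemma~\ref{lem:finite}(1) to $h$, with $\bar a$
extended by all values that occur in $h$. A sentence of depth two now lists
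the edges of $h$, so $h'=h$. Hence $F(\bar a)$ holds at $h$ in $\mathcal M$.

So Lemma~\ref{lem:trans}(1) applies to all sentences of $T$, and
Lemma~\ref{lem:finite}(1) transfers their validity to $\mathcal M$. In the
same way, Lemmas~\ref{lem:trans}(2) and~\ref{lem:finite}(2) transfer every
sound rule. \qed
\end{proof}

We can now assemble the reduction.

\begin{theorem}[Undecidability]
\label{thm:main}
Let $T$ be a finite set of tame sentences, in the language of
Section~\ref{sec:approx}, that are valid in Reynolds's model. Let
$\mathcal R$ be any set of sound geometric rules. Then
\[
\{F\in\SLs\mid T\vdash_{\mathcal R}F\}
\]
is undecidable. It is $\Sigma^0_1$-complete if $\mathcal R$ is recursively
enumerable.
\end{theorem}

\begin{proof}
Take $k$ from Lemma~\ref{lem:model}, put $N=N(k)$, and fix $p$ and $q$.
Given a first-order sentence $\sigma$ about one binary relation, compute
$\theta=\theta_\sigma$ and then $\Phi_\theta$.

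If $\sigma$ is valid, then $\Phi_\theta$ is valid in all models, by
Lemma~\ref{lem:graph} and Corollary~\ref{cor:valid}. So
$T\vdash_{\mathcal R}\Phi_\theta$ by the completeness of \LS.

If $\sigma$ has a finite counter-model, choose $\bW$ in which $\theta$
fails. Let $n$ be the number of set variables used for $\Phi_\theta$. Let
$C$ be the tree whose root has $2n$ children $v_1,\dots,v_{2n}$, where
$v_i$ has $2i-1$ leaves as children if $i\le n$, and is itself a leaf
otherwise. Form $\mathcal M$. Let $h$ be $f$ together with one cell that
points from an address outside $U$ to the first root.

Every root has in-degree $2n+1$ in $[h]=h$. So
$h\Vdash\mathit{Cell}\land\mathit{Odd}$, and the positions form a copy of
$L$ with its successor relation. For $i\le n$, the values of kind $i$ are
the copies of $v_i$. The set $Y\times\{v_i\}$ is removable iff $Y$ is
regular, and it represents $L\setminus Y$. Thus every $\mathcal F_i(h)$ is
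the family of $\bW$. By Lemma~\ref{lem:henkin}, $h$ satisfies
$\mathit{Same}$ but not $\theta^\dagger$. So $\Phi_\theta$ is not valid in
$\mathcal M$, and $T\nvdash_{\mathcal R}\Phi_\theta$ by
Lemma~\ref{lem:model}.

Hence the set of $\sigma$ with $T\vdash_{\mathcal R}\Phi_{\theta_\sigma}$
separates the two sets in Trakhtenbrot's theorem. \qed
\end{proof}

\begin{corollary}
For $T$ and $\mathcal R$ as in Theorem~\ref{thm:main}, some \SLs{} sentence
is valid in Reynolds's model but not provable. If $\mathcal R$ is finite,
no computable function of a provable \SLs{} sentence bounds the size of its
shortest proof.
\end{corollary}

\begin{proof}
Provable sentences are valid in $\Mfin$, and validity is decidable, so
completeness would decide provability. A computable bound on proofs would
decide it too. \qed
\end{proof}

\section{Theories of One Successor}
\label{sec:s1s}

For monadic logic itself, no restriction on the form of the axioms is
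needed. Recall that S1S is the monadic theory of $\mathbb N$ with successor
and all subsets, and that WS1S is its theory with the finite subsets.

\begin{theorem}
Let $\Gamma$ be a finite subset of S1S, of WS1S, or of the monadic theory
of finite successor chains. Then the set of sentences true in all Henkin
models of $\Gamma$ is $\Sigma^0_1$-complete.
\end{theorem}

\begin{proof}
The set is recursively enumerable, since Henkin semantics is two-sorted
first-order semantics. Choose $k$ so that $\equiv_k$ preserves $\Gamma$,
and use $N=N(k)$. Apply Lemma~\ref{lem:shrink}(2) with $C$ a single point,
$m=\ell=0$ and $J=L$. It shows that every $\bW$ is, as a segment,
$\equiv_k$ to a finite chain $\mathbf B$. With Lemma~\ref{lem:graph} and
Trakhtenbrot's theorem, this settles the case of finite chains.

For the other cases, let $\bW^\omega$ consist of $\omega$ copies of $\bW$
joined in a row. Its sets are given by sequences of regular sets that are
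ultimately periodic (for S1S) or ultimately empty (for WS1S). Define
$\mathbf B^\omega$ likewise. Answering moves copy by copy, with one fixed
strategy for $\bW\equiv_k\mathbf B$, preserves both kinds of sequence. So
$\bW^\omega\equiv_k\mathbf B^\omega$.

Now $\mathbf B^\omega$ is $\mathbb N$ with the ultimately periodic sets or
with the finite sets. The former is a model of S1S: ultimately periodic
sets are definable, and every satisfiable formula has an ultimately
periodic witness~\cite{buchi}. Hence $\bW^\omega\models\Gamma$. Finally,
replace $\theta_\sigma$ by the sentence saying that $\theta_\sigma$ holds
relative to every set $Z$, with set variables ranging over subsets of $Z$.
Taking the first copy of $\bW$ for $Z$ shows that the separation still
works. \qed
\end{proof}

\section{Conclusion}

Wand-free separation logic with one field is decidable over Reynolds's
heaps. Yet it is undecidable in every approximation of those heaps by
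finitely many valid tame axioms, even when all sound geometric rules are
added. So a finite sound theory that is complete for this fragment, or
merely decidable on it, must use further predicates or a wand with more
than a points-to atom on its left. We have not determined whether
unrestricted wands suffice without further predicates.

\begin{thebibliography}{99}
\bibitem{ac} J.~Almeida and A.~Costa. Presentations of Sch\"utzenberger
groups of minimal subshifts. \emph{Israel J. Math.} 196, 2013.
\bibitem{bh} F.~S. de~Boer and H.-D.~A. Hiep. First-order hybrid
separation logic. \emph{J. Autom. Reasoning} 69:26, 2025.
\bibitem{bhg} F.~S. de~Boer, H.-D.~A. Hiep and S.~de~Gouw. The logic of
separation logic: models and proofs. In \emph{TABLEAUX}, 2023.
\bibitem{bgg} E.~B\"orger, E.~Gr\"adel and Y.~Gurevich. \emph{The
Classical Decision Problem}. Springer, 1997.
\bibitem{bdl} R.~Brochenin, S.~Demri and \'E.~Lozes. On the almighty wand.
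\emph{Inf. Comput.} 211, 2012.
\bibitem{bk} J.~Brotherston and M.~Kanovich. Undecidability of
propositional separation logic and its neighbours. \emph{J. ACM} 61(2), 2014.
\bibitem{buchi} J.~R. B\"uchi. On a decision method in restricted second
order arithmetic. In \emph{Logic, Methodology and Philosophy of Science},
Stanford, 1962.
\bibitem{cyo} C.~Calcagno, H.~Yang and P.~W. O'Hearn. Computability and
complexity results for a spatial assertion language for data structures.
In \emph{FSTTCS}, 2001.
\bibitem{cdm} G.~Cherlin, L.~van~den Dries and A.~Macintyre. Decidability
and undecidability theorems for PAC-fields. \emph{Bull. Amer. Math. Soc.}
4, 1981.
\bibitem{dlm} S.~Demri, \'E.~Lozes and A.~Mansutti. A complete
axiomatisation for quantifier-free separation logic. \emph{Log. Methods
Comput. Sci.} 17(3), 2021.
\bibitem{ef} H.-D. Ebbinghaus and J.~Flum. \emph{Finite Model Theory}.
Springer, 2nd edition, 1999.
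\bibitem{ems} N.~Elad, A.~Murali and S.~Shoham. Separating the wheat from
the chaff: understanding (in-)completeness of proof mechanisms for
separation logic with inductive definitions. arXiv:2511.20193, 2025.
\bibitem{gjkr} N.~Galatos, P.~Jipsen, S.~B. Knudstorp and R.~Ramanayake.
The logic of bunched implications is undecidable. arXiv:2603.01595, 2026.
\bibitem{gtc} A.~Gheerbrant and B.~ten Cate. Complete axiomatizations of
fragments of monadic second-order logic on finite trees. \emph{Log. Methods
Comput. Sci.} 8(4), 2012.
\bibitem{gurevich} Y.~Gurevich. Elementary properties of ordered abelian
groups. \emph{Algebra i Logika} 3, 1964.
\bibitem{hgt} Z.~H\'ou, R.~Gor\'e and A.~Tiu. Automated theorem proving for
assertions in separation logic with all connectives. In \emph{CADE}, 2015.
\bibitem{ht} Z.~H\'ou and A.~Tiu. Completeness for a first-order abstract
separation logic. In \emph{APLAS}, 2016. arXiv:1608.06729.
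\bibitem{knudstorp} S.~B. Knudstorp. Diamonds and dominoes: impossibility
results for associative modal logics. arXiv:2506.16366, 2025.
\bibitem{lg} D.~Larchey-Wendling and D.~Galmiche. The undecidability of
Boolean BI through phase semantics. In \emph{LICS}, 2010.
\bibitem{lavrov} I.~A. Lavrov. Effective inseparability of the sets of
identically true formulae and finitely refutable formulae for certain
elementary theories. \emph{Algebra i Logika} 2, 1963.
\bibitem{linkhorn} D.~Linkhorn. The pseudofinite monadic second order
theory of words. arXiv:2202.07774, 2022.
\bibitem{negri} S.~Negri. Proof analysis in modal logic. \emph{J. Philos.
Logic} 34, 2005.
\bibitem{reynolds} J.~C. Reynolds. Separation logic: a logic for shared
mutable data structures. In \emph{LICS}, 2002.
\bibitem{shelah} S.~Shelah. The monadic theory of order. \emph{Ann. of
Math.} 102, 1975.
\bibitem{siefkes} D.~Siefkes. \emph{B\"uchi's Monadic Second Order
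Successor Arithmetic}. Lecture Notes in Mathematics 120, Springer, 1970.
\bibitem{tyrrell} B.~Tyrrell. Finite undecidability in fields II: PAC, PRC
and P$p$C fields. arXiv:2212.12918, 2022.
\bibitem{ziegler} M.~Ziegler. Einige unentscheidbare K\"orpertheorien.
\emph{Enseign. Math.} 28, 1982.
\end{thebibliography}

\appendix

\section{Correctness of the Translation}
\label{app:henkin}

\begin{proof}[of Lemma~\ref{lem:henkin}]
We begin with two observations on the subheaps of $h$.

(a) If $g=g_1\circ g_2\le h$, then $[g]$ is the disjoint union of $[g_1]$
and $[g_2]$. Both are contained in $[g]$ by associativity, and they are
disjoint by the second half of $\mathit{Cell}$. Suppose $e\le g$ and
$e\Vdash a\mapsto b$. Cross-split gives $e=e_1\circ e_2$ with
$e_1\le g_1$ and $e_2\le g_2$. By the first half of $\mathit{Cell}$, one of
$e_1,e_2$ is $\epsilon$. So $(a,b)$ lies in $[g_1]$ or $[g_2]$.

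(b) If $g,g'\le h$, then $g=g_1\circ g_2$ for some $g_1,g_2$ with
$[g_1]=[g]\cap[g']$. Write $h=g'\circ g''$. Cross-split gives
$g=g_1\circ g_2$ with $g_1\le g'$ and $g_2\le g''$, and (a) applies.

A \emph{state} consists of a set $I\subseteq\{1,\dots,n\}$, a removable set
$Z_j$ of kind $j$ for each $j\in I$, and a heap $g\le h$ such that $[g]$ is
$[h]$ without the edges that end in $\bigcup_jZ_j$. In a state, $g$
satisfies $\mathit{Odd}$. It has the same positions as $h$ and the same
edges into them. For $j\in I$, the positions that satisfy
$(x\in X_j)^\dagger$ at $g$ form the set represented by $Z_j$.

We prove the lemma at all states, for formulae whose free set variables
have indices in $I$ and whose bound ones have indices outside $I$. The
proof is by induction, and only $\exists X_i$ needs an argument. It is
enough to show that the splits $g=g_1\circ g_2$ with
$g_1\Vdash\mathit{Only}_i$ and $g_2\Vdash\mathit{Odd}$ lead to states for
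$I\cup\{i\}$, and that every removable $Z_i$ occurs.

Take such a split, and let $Z_i$ be the set of values with a predecessor in
$[g_1]$. Each $v\in Z_i$ has in-degree $2i-1$ in $[g_1]$ and odd in-degree
in $[g]$. By (a), its in-degree in $[g_2]$ is even, and hence $0$. So $v$
has kind $i$ in $[g]$ and in $[h]$, and $[g_1]$ consists of all edges of
$[h]$ into $Z_i$. Thus $Z_i$ is removable and $g_2$ gives a state.

Conversely, let $g'\le h$ witness that $Z_i$ is removable. Since
$i\notin I$, we have $[g']\subseteq[g]$. By (b) there is a split of $g$ with
$[g_1]=[g']$, and it has the required properties. \qed
\end{proof}

\section{Construction of the Words}
\label{app:word}

\begin{proof}[of Lemma~\ref{lem:subst}]
We first arrange (3)--(5) in the free group on $A$. Under $(\chi,\delta)$,
an element $g$ acts as an affine map with slope $\chi(g)$. So an element
$w$ of the commutator subgroup acts as a translation, by an amount
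$\tau_{\chi,\delta}(w)$. The map $\tau_{\chi,\delta}$ is a homomorphism on
that subgroup, and
\[
\tau_{\chi,\delta}(g^{-1}wg)=\chi(g)\,\tau_{\chi,\delta}(w).
\]

For each character $\psi\notin S$, fix a letter $b$ with
$\lambda=\psi(b)\ne1$ and an integer $m$ with $m(\lambda-1)=-1$ in $\Fq$.
For $a\in A$, put $\kappa_{a,\psi}=(a^{-1}b^{-1}ab)^m$. Under any
$(\psi,\delta)$, the letter $b$ has a unique fixed point. With that point
as the origin, $t\cdot b=\lambda t$ and $t\cdot a=\psi(a)t+\eta$ for some
$\eta$. Then
\[
t\cdot a^{-1}b^{-1}ab=\lambda\bigl(\lambda^{-1}(t-\eta)+\eta\bigr)
=t+(\lambda-1)\eta .
\]
So $\kappa_{a,\psi}$ translates by $-\eta$, and $a\kappa_{a,\psi}$ fixes the
fixed point of $b$.

We now make this correction invisible to all other characters. Let $G$ be
the set of the $p^{|A|}$ words $\prod_{a'\in A}(a')^{i_{a'}}$ with
$0\le i_{a'}<p$, with the letters in a fixed order. For $g\in G$, choose an
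integer $m_g$ that equals $|G|^{-1}\psi(g)^{-1}$ in $\Fq$, and put
\[
\kappa'_{a,\psi}=\prod_{g\in G}(g^{-1}\kappa_{a,\psi}\,g)^{m_g}.
\]
By orthogonality of characters,
\[
\tau_{\chi,\delta}(\kappa'_{a,\psi})
=\tau_{\chi,\delta}(\kappa_{a,\psi})\cdot\frac1{|G|}
\sum_{g\in G}\frac{\chi(g)}{\psi(g)}
=\begin{cases}\tau_{\chi,\delta}(\kappa_{a,\psi})&\text{if }\chi=\psi,\\
0&\text{otherwise.}\end{cases}
\]
Hence the elements $w_a=a\prod_{\psi\notin S}\kappa'_{a,\psi}$ satisfy
(3)--(5) in place of $\varphi(a)$. The affine maps with slope in $\mu$ form
a group of order $pq$. So we may replace the inverse of each letter by its
$(pq-1)$-th power, and assume that $w_a\in A^+$.

Let $z_0$ be the concatenation of all words of length at most $N$, and let
$z=z_0^{\,N!\,pq}$. Since $p,q>N$, there is a positive integer $e$ with
$e\equiv0\pmod{N!}$ and $e\equiv1\pmod{pq}$. Define
\[
\varphi(a)=(z\,w_a\,z)^e .
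\]
Property (1) is clear, as $N\ge2$. Under every $(\chi,\delta)$ the word $z$
acts trivially, so $\varphi(a)$ acts as $w_a$ does. This gives (3)--(5).

For (2), let $M=\alpha(A^+)$. Every element of $M$ is the image of a word
of length at most $N$, because the prefixes of a shortest such word have
distinct images. So $\alpha(z_0)$ lies in the minimal ideal of $M$, and
$\iota=\alpha(z)$ is an idempotent in that ideal. For such an idempotent of
a finite semigroup, $\iota M\iota$ is a group with identity $\iota$. It
contains $\alpha(zw_az)$, and its order divides $N!$. Thus
$\alpha(\varphi(a))=\iota$ for every $a$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:rec}]
Both recurrences have the form $y(x+1)=\pi_x(y(x))$, where $\pi$ is a
regular function into the permutations of a finite set. If $\pi$ is
$\ell$-uniform on $J$, then each $\ell$-block inside $J$ acts by a
permutation that depends only on its name. We claim that there is a regular
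solution iff, for all large $\ell$, these permutations have a common fixed
point. Note that a common fixed point for one $\ell$ is also one for all
larger $\ell$.

Let $t$ be a common fixed point. Shrink $J$ to a union of $\ell$-blocks,
and put $y=t$ at the first position of each of them. Fill in the blocks by
the recurrence, and solve forwards and backwards on the finitely many
positions outside $J$. The result is a solution that is $\ell$-uniform on $J$.

Conversely, let $\pi$ and a solution $y$ be $\ell$-uniform on $J$. All
$(\ell+1)$-blocks start with an $\ell$-block of the same name. So $y$ has
one value $t$ at the first position of every $(\ell+1)$-block inside $J$.
Each name occurs on such a block that is followed by another, so $t$ is a
common fixed point. This proves the claim.

For (1), a block named $a$ acts on $\mu$ as multiplication by $\chi_c(a)$.
This map has a fixed point iff $\chi_c(a)=1$.

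For (2), write $\chi=\chi_c$. If $c$ and $d$ are $\ell$-uniform on $J$, then
for some $\delta$ the $\ell$-blocks named $a$ act as the letter $a$ does
under $(\chi,\delta)$. The $(\ell+1)$-blocks named $a$ then act as
$\varphi(a)$. If $\chi\notin S$, Lemma~\ref{lem:subst}(5) and the claim give
a regular solution.

Suppose $\chi\in S$. The letters have the common fixed point $t$ only if
$\delta(a)=t(1-\chi(a))$ for all $a$. This covers at most $q$ of the
$q^{|A|}$ choices of $\delta$, so we can pick another one. Let $c$ be
$\ell$-uniform on $J$. Let $d$ be $\delta(a)$ at the last position of each
$\ell$-block named $a$, and $0$ elsewhere. The $\ell$-blocks inside $J$
then act as their names do under $(\chi,\delta)$. By
Lemma~\ref{lem:subst}(4), so do the blocks of every higher level. By the
claim there is no regular solution. \qed
\end{proof}

\section{Properties of the Counter-model}
\label{app:cmc}

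\begin{proof}[of Lemma~\ref{lem:trans}]
(1) We use induction on $F$. Atoms are first-order properties of the graph
of $h$, and the classical connectives and quantifiers translate to
themselves. The splits of $h$ are exactly the pairs
$(h|_X,\,h\setminus h|_X)$ with $X\in\mathcal B$, so $*$ becomes a set
quantifier. The formula $(s\mapsto t)\wand F'$ says that $F'$ holds of
$h\cup\{(s,t)\}$ if $s\in\Addr\setminus\dom h$. Finally, the relation that
$\Diamond F'$ defines in $\Mfin$ is invariant under the permutations of $D$
that preserve $\Addr$ and fix the constants. It therefore has a
quantifier-free definition from equality, $\Addr$ and the constants. We
take that definition as $(\Diamond F')^\natural$.

(2) It is enough to express $\exists\bar g.Q$ in first-order logic, for a
conjunction $Q$ of atoms with given heaps $\bar h$ and given values of all
terms. View a heap as a total map into $D\cup\{\bullet\}$, where $\bullet$
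means undefined and is the only value allowed outside $\Addr$.

Each atom other than an equation between terms is a conjunction of
conditions, one for each $a\in D$. For $g_1\circ g_2=g_3$, the condition is
that one of $g_1(a),g_2(a)$ is $\bullet$ and the other equals $g_3(a)$. For
$g:s\mapsto t$, it is that $g(a)=t$ if $a=s$, and $g(a)=\bullet$ otherwise.
For $\leadsto$, replace ``$a=s$'' by ``$a=s\in\Addr$''. Call $Q$
\emph{solvable at $a$} if some choice of $\bar g(a)$ meets these
conditions. A solution remains one if we replace by $\bullet$ each value
that is neither some $h_i(a)$ nor the value of a term. So solvability at
$a$ is a first-order property.

We claim that $\exists\bar g.Q$ holds iff the equations between terms hold
and $Q$ is solvable at every $a$. Only the direction from right to left
needs proof. At the finitely many $a$ that are values of terms, choose any
solution. At every other $a$ the conditions do not involve the terms, so
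there is a solution with all values among $\bullet$ and the $h_i(a)$. Which
such choices are solutions depends only on the pattern of equalities among
$\bullet$ and the $h_i(a)$. Make one choice for each pattern. Unless all
$h_i(a)$ are $\bullet$, a pattern holds on a set in $\mathcal B$, since that
set is obtained from the sets $\dom(h_i\cap h_{i'})$ by intersections and
differences. So each $g_j$ is a finite disjoint union of a finite heap and
of heaps $h_i|_X$ with $X\in\mathcal B$. Hence $g_j\in H$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:shrink}]
(1) We use Hanf's theorem~\cite{ef}: for each $j$ and each bound on the
degree there are a radius $R$ and a threshold such that two structures
within the bound are $\approx_j$ if each isomorphism type of $R$-ball
occurs equally often in both, or beyond the threshold in both.

The $R$-ball of $(x,\gamma)$ is determined by $\gamma$ and by the colours
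and end marks at the positions within distance $R$ of $x$. Choose
$\ell_1\ge\ell$ so that all $\ell_1$-blocks are longer than $2R+1$, and let
$\ell'>\ell_1$. By Lemma~\ref{lem:subst}(1), $J'$ and $B$ start with
$\ell_1$-blocks of the same name, and likewise end with $\ell_1$-blocks of
the same name. So the positions within distance $R$ of an end contribute
the same balls to both structures.

At any other position of $J'$ or $B$, the relevant coloured factor lies
within two consecutive $\ell_1$-blocks. By Lemma~\ref{lem:subst}(1), it
occurs in every $(\ell_1+1)$-block inside $J$. So for large $\ell'$, the
corresponding balls occur beyond the threshold in both structures.

(2) We use induction on $r$, for all $m,\ell,J,\bar X$ at once. In what
follows, ``block'' means an $(\ell+1)$-block of $J$. Let $\alpha(a)$ be the
$r$-type of a coloured $\ell$-block named $a$ inside $J$. These types lie
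in a semigroup with at most $N$ elements. By Lemma~\ref{lem:subst}(2), all
blocks have the same idempotent $r$-type $\iota$. So every non-empty finite
product of blocks has type $\iota$, and we must show that $J$ does too.

If a core $J'\subseteq J$ is a union of blocks and avoids the first and
last blocks of $J$, we write $J=I_1J'I_2$. Here $I_1$ and $I_2$ are
non-empty finite products of blocks.

Let $r=0$. By (1) we can choose such a $J'$ that is $\approx_2$ to a finite
product $B'$ of blocks. Then $J$ has the $0$-type of $I_1B'I_2$, which is
$\iota$.

Let $r>0$, and let $\Theta$ be the set of $(r-1)$-types of the structures
$(\bU_B,\bar X,Y)$, for all $Y\subseteq B\times C$. This set is determined
by $\iota$, so every non-empty finite product of blocks gives the same set.
In particular $\Theta\Theta=\Theta$. We must show that the regular sets $Y$
on $J$ give exactly the types in $\Theta$.

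Take a regular $Y$. Choose $\ell'\ge\ell$ and $J=I_1J'I_2$ so that $Y$ is
$\ell'$-uniform on $J'$, and $J'$ is a union of $(\ell'+1)$-blocks. Let
$B'$ be one of them. By the induction hypothesis for the $m+1$ colours
$\bar X,Y$, the intervals $J'$ and $B'$ have the same $(r-1)$-type. So $J$
has the same $(r-1)$-type as $I_1B'I_2$, and this type lies in $\Theta$.

Conversely, take $t\in\Theta$. Since $\Theta\Theta=\Theta$, we can write
$t$ as a product of $|\Theta|+2$ elements of $\Theta$. Two of its non-empty
proper prefixes have equal products. So $t=t_1t_2$ and $t_1=t_1v$ for some
$t_1,t_2,v\in\Theta$. If $w$ is an idempotent power of $v$, then
$t=t_1wt_2$.

Choose $Y$ so that the first block has type $t_1$, the last block has type
$t_2$, and all other blocks have type $w$. Among those other blocks, make
the same choice on blocks with the same name. This is possible because they
carry the same colours $\bar X$. Then $Y$ is $(\ell+1)$-uniform on $J$
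without its end blocks, so it is regular. Write $J=I_1J'I_2$ with $J'$ a
union of $(\ell+2)$-blocks. By the induction hypothesis, $J'$ has the
$(r-1)$-type of one of them, which is $w$. Hence $J$ has type
$t_1wt_2=t$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:finite}]
We treat both parts together; in (1) the tuple $\bar h$ has length one.
Put $X_i=\dom(h_i\cap f)$. Choose a core $J$ that avoids the two ends of
$L$, and such that $J\times C$ contains no value from $\bar a$ and no value
that occurs in some $h_i\setminus f$. By Lemma~\ref{lem:shrink}, after
shrinking $J$ we find a finite interval $B\subseteq J$ such that
$(\bU_J,\bar X)$ and $(\bU_B,\bar X)$ are $\equiv_k$ in case (1), and
$\approx_j$ in case (2).

Let $\mathbf O$ be the restriction of $\bD(\bar h,\bar a)$ to
$D\setminus(J\times C)$. Expand it by the predicates $X_i$ and by marks for
the roots $o^-$ and $o^+$ just before and just after $J$. The sets of
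$\mathbf O$ are exactly the finite sets, and its relations $h_i$ are finite.

The structure $\bD(\bar h,\bar a)$ is obtained from the disjoint union of
$\mathbf O$ and $(\bU_J,\bar X)$ by quantifier-free definitions. All
elements of the segment are addresses. The edges of $h_i$ are those in
$\mathbf O$, together with those of the following edges whose source lies
in $X_i$: the edges of the segment, the edge from $o^-$ to its entry, and
the edge from its exit to $o^+$.

Apply the same definitions with $(\bU_B,\bar X)$ in place of
$(\bU_J,\bar X)$. The result is $\equiv_k$, respectively $\approx_j$, to
$\bD(\bar h,\bar a)$. Its sets are the finite sets, and its binary relations
are finite partial maps defined on addresses. It still has infinitely many
addresses, and the non-addresses, the constants and $\bar a$ are untouched.
So it is isomorphic to $\Dfin(\bar h',\bar a)$ for some finite heaps
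$\bar h'$. \qed
\end{proof}

\end{document}
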